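# Optimal Training Sets for Local Polynomial Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental design for *local polynomial smoothing* (LPS) is usually reduced to the choice of a sampling density, which changes the constant in the error but not its rate. We optimize over all training sets and find that the rate changes too. If the points of a grid are labeled repeatedly according to a suitable periodic pattern, the bandwidth can cancel the bias throughout the input space. With locally optimal bandwidths, the objective of Panknin, Müller and Nakajima has infimum of order $1/n$ for every smooth regression function in dimension $d\ge2$. Part of the gain survives when all bandwidths are fixed before any label is seen. Local linear smoothing then attains the minimax rate $n^{-6/(6+d)}$ for three times differentiable functions, in place of $n^{-4/(4+d)}$. We prove that no further order can be gained, for arbitrary training sets if $d=1$, and for grids with bounded replication ratios and well-conditioned bandwidths in every dimension.

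**Highlights**

- We determine the order of the optimal LPS error over all training sets
- An unsupervised replication pattern beats the optimal sampling density in rate
- With bandwidths that ignore the labels, the training set can replace one polynomial degree

## 1. Introduction

When labels are expensive, one wants to choose the inputs that serve a given predictor best. For kernel smoothers this choice is almost always expressed by a density. The tacit assumption is that only the number of labels in a smoothing window matters, and that their arrangement does not.

Let $\mathcal X=[0,1]^d$ and let $q$ be a continuous test density. A training set $\boldsymbol X_n\in\mathcal X^n$ may contain repetitions. Its labels are $Y_i=f(x_i)+\varepsilon_i$, with independent centered errors of variance $v(x_i)\in[v_0,v_1]$, where $v_0>0$. Fix an odd order $Q$, and write $\mathcal P_Q$ for the polynomials of degree at most $Q$. The LPS predictor with bandwidth matrix $\Sigma$ is the value at $x$ of

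$$\operatorname*{arg\,min}_{P\in\mathcal P_Q}\ \sum_{i=1}^n k\big(\|\Sigma^{-1}(x_i-x)\|\big)\,\big(Y_i-P(x_i)\big)^2 .$$

The kernel $k$ is continuous, positive on $[0,1)$, zero on $[1,\infty)$ and continuously differentiable on $(0,1)$. The Epanechnikov and tricube kernels are examples. We set the mean squared error (MSE) to infinity when the fit is not unique.

Panknin, Müller and Nakajima (2021, Eqs. (3) and (4)) ask for the training set that minimizes the mean integrated squared error under *locally optimal bandwidths*,

$$\mathrm{MISE}_Q(q\mid\boldsymbol X_n)=\int_{\mathcal X}\inf_{\sigma>0}\mathrm{MSE}_Q(x,\sigma I\mid\boldsymbol X_n)\,q(x)\,dx. \tag{1}$$

They answer with an explicit sampling density, whose error has order $n^{-2(Q+1)/(2(Q+1)+d)}$. Their expansion assumes a fixed smooth density and vanishing bandwidths, and in that regime the leading bias does not depend on the design. In an appendix they exploit a different effect: at a saddle point of $f$, a bandwidth matrix can cancel the leading bias.

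Together, these two ideas raise a question. *Can the training set make such a cancellation available at every point, and what is then the true order of the minimum of (1)?*

At a single point cancellation is easy. Fit a line at the inputs $-1,1,2$ with weights $1,15,5$. Its value at $0$ is

$$\tfrac13f(-1)+f(1)-\tfrac13f(2), \tag{2}$$

which equals $f(0)$ for every quadratic $f$. The difficulty is that one training set must do this for a continuum of test points, through symmetric windows. Inputs that help one point obstruct its neighbors.

We resolve this in Sec. 2, where Theorem 6 gives the order of the minimum. Sec. 3 treats bandwidths that ignore the labels. We review related work in Sec. 4 and conclude in Sec. 5. The construction for bandwidth matrices is given in Appendix A.

## 2. Analyzing Training Sets in the Isotropic Case

A *design* is a finitely supported measure on a cube, and its support points are its *atoms*. We identify a training set with its counting measure. For a design $\mu$, let $\mu_{x,\sigma}$ be $\mu$ weighted by $k(\|\cdot-x\|/\sigma)$. Its atoms are those of $\mu$ in the open ball $B(x,\sigma)$, the *window*.

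A set $S$ is *unisolvent* if every function $g$ has a unique interpolant $I_Sg\in\mathcal P_Q$ on $S$. A design $\nu$ is *regular* if its support contains a unisolvent set. In that case $\Pi_\nu g$ denotes the $L^2(\nu)$-projection of $g$ onto $\mathcal P_Q$, and

$$b(\nu,x;g)=\Pi_\nu g(x)-g(x)$$

is the bias. If two windows at $x$ are regular, so are all windows between them, and the bias is continuous in $\sigma$ there.

A *form* is a homogeneous polynomial of degree $Q+1$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $h$.

### 2.1. Preliminaries

The following facts are classical.

**Lemma 1.** *Let $\nu$ be regular.*

*(a) We have $\Pi_\nu g(x)=\sum_y w(y)g(y)$ with $w(y)=\nu(y)\ell(y)$. Here $\ell\in\mathcal P_Q$ is characterized by $\sum_y w(y)P(y)=P(x)$ for all $P\in\mathcal P_Q$. Moreover $\ell(x)>0$.*

*(b) For $t\ge0$, $\;b(\nu+t\delta_x,x;g)=b(\nu,x;g)/(1+t\ell(x))$.*

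*(c) $\Pi_\nu$ is a convex combination of the operators $I_S$, where $S$ ranges over the unisolvent subsets of the support.*

*(d) Let $d=1$, and let $g^{(Q+1)}$ be continuous and nonzero on a compact interval containing the support. Then $g-\Pi_\nu g$ has exactly $Q+1$ zeros there. They are simple and depend continuously on $\nu$ and $g$.*

*Proof.* Part (a) is the Riesz representation of evaluation at $x$, and $\ell(x)=\sum\nu\ell^2$. For (b), the polynomial $\ell/(1+t\ell(x))$ satisfies the characterization in (a) for $\nu+t\delta_x$. Part (c) is Jacobi's consequence of Cramer's rule and the Cauchy–Binet formula (see Ben-Tal and Teboulle, 1990).

In (d), Rolle's theorem allows at most $Q+1$ zeros, counted with multiplicity. If there were at most $Q$ distinct zeros, some polynomial in $\mathcal P_Q$ would share the sign of the residual, contradicting orthogonality. Limits of zeros are zeros, and two cannot merge because all zeros are simple. ∎

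By (c), if all atoms lie in a fixed finite set and $x$ lies in a fixed bounded set, then

$$\sum_y|w(y)|\le\Lambda, \tag{3}$$

where $\Lambda$ does not depend on the masses.

### 2.2. Replication Patterns

**Definition 2.** A *target* is a set $\mathcal G$ of pairs $(\nu,x)$, with $\nu$ regular, that has two properties:

- It is open, with the weak topology on designs.
- If $(\nu,x)\in\mathcal G$, then $(s\nu+t\delta_x,x)\in\mathcal G$ for all $s>0$ and $t\ge0$.

A unisolvent set $S$ *serves* $x$ if $(\nu,x)\in\mathcal G$ for every $\nu$ with support $S$. A point $x$ is *good* for a design $\mu$ if $(\mu_{x,\sigma},x)\in\mathcal G$ for some $\sigma<1$.

Goodness is an open condition on $(\mu,x)$. Hence, if a compact set consists of good points, it continues to do so in a weak neighborhood of $\mu$. To add atoms *lightly* means to give them masses so small that all goodness established so far on compact sets persists.

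We use two kinds of target. Both satisfy Definition 2 by Lemma 1.

- For $d\ge2$ and a compact set $U\subset\mathcal C^{Q+1}$, the target $\mathcal G_U$ requires $b(\nu,x;g)>0$ for all $g\in U$.
- For $d=1$, call the number of zeros of $y^{Q+1}-\Pi_\nu y^{Q+1}$ to the left of $x$ the *count*. The target $\mathcal G_1$ requires that $x$ is not a zero and that the count differs from $(Q+1)/2$.

Our first building block is a tiny cluster that serves a large region.

**Lemma 3 (Clusters).** *Let $z$ be an interior point of the cube and $u$ a unit vector. Let $K$ be a compact subset of the cube contained in the cone $\{x\ne z:\angle(x-z,u)<\pi/6\}$. If $d\ge2$, assume there are orthonormal $e_1,e_2$ such that, for each $i$, the numbers $\partial_{e_i}^{Q+1}g(z)$, $g\in U$, are nonzero and of one sign. Then every neighborhood of $z$ contains a unisolvent set that serves all of $K$.*

*Proof.* For $d=1$, any $Q+1$ points close to $z$ give the count $0$ or $Q+1$.

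Let $d\ge2$. Choose $e\in\{e_1,e_2\}$ with $|e\cdot u|\le2^{-1/2}$, and let $e'$ be the normalized projection of $u$ onto $e^\perp$. Then $\angle(e',u)\le\pi/4$. Take orthonormal coordinates centered at $z$, with first axis $e$ and last axis $e'$. The last coordinate is positive on $K$.

For small $\eta>0$, consider the unisolvent set and the polynomial

$$S_0=\{\eta j: j\in\mathbb N_0^d,\ j_1+\dots+j_d\le Q\},\qquad L(y)=\prod_{j=0}^{Q-1}(y_d-j\eta).$$

The polynomial $L$ is positive on $K$, and it vanishes on $S_0$ except at the apex $Q\eta e'$. Replace the apex by $z_t=\frac\eta2e+te'$, with $t\neq0$ small. The resulting set $S$ is unisolvent, and

$$I_Sg=I_{S_0}g+\frac{(g-I_{S_0}g)(z_t)}{L(z_t)}\,L .$$

The first axis contains $Q+1$ points of $S_0$. By the univariate remainder formula, the numerator at $t=0$ is a fixed nonzero multiple of a value of $\partial_e^{Q+1}g$ near $z$. It thus has one sign on $U$ and is bounded away from zero. The denominator vanishes and changes sign at $t=0$. Letting $t\to0$ from the appropriate side sends $I_Sg-g$ to $+\infty$, uniformly on $K\times U$. ∎

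A cluster does not serve its own atoms. The second building block closes this gap. A *seed* is a unisolvent set $A$, with minimal distance $\Delta$ between its points, such that for every $a\in A$ it serves some point $y_a$ with $0<\|y_a-a\|<\Delta/4$.

**Lemma 4 (Seeds).** *The target $\mathcal G_1$ has a seed. For $d\ge2$, every form $P_0\ne0$ has a compact neighborhood $U$ among forms such that $\mathcal G_U$ has a seed and satisfies the assumption of Lemma 3 at every $z$. Translates and positive dilates of seeds are seeds.*

*Proof.* For $d=1$ take $Q+1$ equidistant points, and place $y_a$ next to $a$ on the side facing away from the middle gap.

For $d\ge2$ and $A=(a_1,a_2,\dots)$, put $R_A=I_AP_0-P_0$. The gradient $\nabla R_A(a_i)$ is a rational function of $A$. Suppose it vanished identically. Differentiating the interpolation conditions in $a_i$ would show that $I_AP_0$ does not change when $a_i$ moves. Then $P_0=I_AP_0$ on an open set, which is impossible.

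Hence for a generic $A$ all these gradients are nonzero, and there are points $y_a$ close to $a$ with $R_A(y_a)>0$. A generic orthonormal pair also satisfies $P_0(e_1)P_0(e_2)\ne0$. All these strict conditions persist near $P_0$.

Finally, a translation changes a form by an element of $\mathcal P_Q$, and a positive dilation multiplies it by a positive number. ∎

We now assemble the blocks.

**Proposition 5.** *There are $M\in\mathbb N$, $\eta>0$ and an $M$-periodic pattern $\omega:\mathbb Z^d\to\{1,2,\dots\}$ with the following property. Let $N\ge3$ be an integer, and let $\mu$ be a design on $M^{-1}\mathbb Z^d\cap[0,N]^d$ with $\omega(j)\le\mu(j/M)\le(1+\eta)\omega(j)$. Let $x\in[0,N]^d$, excluding grid points if $d=1$. Suppose $g\in\mathcal C^{Q+1}([0,N]^d)$ satisfies*

$$\sup_{\|y-x\|\le1}\|D^{Q+1}g(y)-D^{Q+1}g(x)\|<\eta\,\|D^{Q+1}g(x)\|. \tag{4}$$

*Then $b(\mu_{x,\sigma},x;g)=0$ for a regular window with $\sigma<1$. If $d\ge2$, the bias also takes both signs.*

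*Proof.* An integer translation maps $B(x,1)\cap[0,N]^d$ onto a set $B(x',1)\cap[0,3]^d$ with $x'\in[0,3]^d$. We may therefore work in $\Omega=[0,3]^d$. Every addition below is repeated in all unit cells of $\Omega$.

Start with finitely many atoms inside the open unit cell, such that every point of the closed cell is within $1/4$ of one of them. Fix a target from Lemma 4.

*Step 1: making every atom good.* At each existing atom place a tiny copy $A$ of the seed that has this atom as one of its points. Add the other points lightly. If the copies are small enough, each $y_a$ has a window that contains $A$ and no other atom. Thus $y_a$ is good. So is a closed ball $B_a$ around it, which we take inside $\{0<\|y-a\|<\Delta/4\}$.

By Lemma 3, the ball $B_a$ contains a cluster $S_a$ that serves $a$. Add these clusters lightly. Their atoms are good, because they lie in $B_a$. The window $B(a,\Delta/4)$ contains exactly $S_a\cup\{a\}$. Mass at the test point does not affect membership in a target, so $a$ is good as well.

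*Step 2: making every point good.* Choose $\rho>0$ such that the closed balls of radius $4\rho$ around the atoms are good, disjoint and inside the open cells. On each sphere $\partial B(a,\rho)$ choose finitely many *sites*, so that every direction from $a$ is within angle $\pi/12$ of a site. To a site $z$ attach the cone of Lemma 3 with axis $z-a$. Sites that differ by an integer vector form a *class*, and we number the classes.

Let $K$ be the complement in $\Omega$ of the open balls $B(a,4\rho)$. For a site $z$, let $O_z$ be the open set of points $x$ with the following properties:

- $x$ lies in the cone of $z$, and $\|x-z\|<1/2$;
- $z$ is strictly closer to $x$ than every atom and every other site of the same or an earlier class.

These sets cover $K$. Indeed, given $x\in K$, choose among its nearest sites one site $z$ of the earliest class. Every atom has a site that is closer to $x$ than the atom itself. Hence $z$ is closer than all atoms, and $\|x-z\|<1/4$. Other sites of its class are at distance more than $3/4$. If $z$ belongs to $a$, then $\angle(x-a,z-a)\le\pi/12$, which gives

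$$\tan\angle(x-z,z-a)\le\frac{\sin(\pi/12)}{\cos(\pi/12)-1/4}<\tan\frac\pi6 .$$

Choose compact sets $K_z\subset O_z$ that still cover $K$. Choose neighborhoods of the sites, inside the good balls, so small that the strict distance comparisons on each $K_z$ hold for all points of these neighborhoods.

Now go through the classes in order. Translate the sets $K_z$ of one class to its site in the central cell, and apply Lemma 3 to their union. Add the resulting cluster lightly at every site of the class. At that moment each $x\in K_z$ has a window containing only the cluster at $z$, so $x$ is good. Later additions preserve this. In the end all of $\Omega$ is good.

*Step 3: passing to a grid.* For $d\ge2$, cover the unit sphere of forms by finitely many sets $U$ from Lemma 4, and perform Steps 1 and 2 for each in turn.

For $d=1$, perform them once. All atoms lie in the interior of $\Omega$, and the zeros in Lemma 1(d) lie in their convex hull. Hence the good windows at the two endpoints have counts $0$ and $Q+1$. These counts persist within some distance $\delta$ of the endpoints and under small perturbations of the design.

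Perturb all positions and masses to rational values. Let $M$ be a common denominator of the positions, with $M>(Q+1)/\min(\delta,1)$ if $d=1$. Add rational masses lightly at all points of $M^{-1}\mathbb Z^d$, and clear denominators to obtain $\omega$.

Goodness persists when the masses change by a factor of at most $1+\eta$, for small $\eta$. By compactness, the good windows can be chosen with $|b(\mu_{x,\sigma},x;P)|\ge c\|P\|$ for the forms $P$ concerned, where $c$ is uniform.

*Step 4: cancelling the bias.* Let $T$ be the Taylor polynomial of $g$ at $x$ of degree $Q+1$, and let $P$ be its leading form. By (3) and (4), the biases of $g$ and $P$ differ by at most $C\eta\|P\|$ in every regular window. Decrease $\eta$ so that $C\eta<c$ and $\eta<1$.

For $d\ge2$, the good windows for $P$ and $-P$ give biases of opposite signs for $g$. The intermediate value theorem provides a zero.

For $d=1$, count the zeros of $g-\Pi_{\mu_{x,\sigma}}g$ to the left of $x$. In the good window this number equals the count defined earlier, because $x$ is never a zero along the segment from $T$ to $g$.

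Compare with the window that contains exactly the $Q+1$ nearest grid points, where the zeros are these points. There the number is $(Q+1)/2$, except within distance $\delta$ of an endpoint, where it lies between $1$ and $Q$. In both cases the two windows give different numbers. By Lemma 1(d), a zero passes through $x$ in between. ∎

### 2.3. Isotropic Optimal Training Sets

For $h\le1/3$, put $N=\lceil1/h\rceil$ and consider the grid points $j/(MN)$ in $\mathcal X$. Let $W$ be the sum of their values $\omega(j)$, and put $r=\lfloor n/W\rfloor$. The *pattern training set* $\boldsymbol X_n^h$ contains $j/(MN)$ between $r\omega(j)$ and $(r+1)\omega(j)$ times, with $n$ points in total. It does not depend on $f$, $v$ or $q$.

If $nh^d$ is large enough, then $r\asymp nh^d$ and $r\ge1/\eta$, so Proposition 5 applies after rescaling. The predictor is a $w$-weighted sum of label averages, each over at least $r$ labels. By (3), every regular window with $\sigma<1/N$ therefore has variance at most

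$$v_1\Lambda^2/r\le C/(nh^d). \tag{5}$$

Let $\mathrm{MISE}_Q^h$ denote (1) with the infimum restricted to $\sigma\le h$. We can now state the main result.

**Theorem 6.** *Let $f\in\mathcal C^{Q+1}(\mathcal X)$.*

*(i) If $D^{Q+1}f$ vanishes nowhere, then for all sufficiently small $h$ and all $n\ge Ch^{-d}$,*

$$\inf_{\boldsymbol X_n\in\mathcal X^n}\mathrm{MISE}^h_Q(q\mid\boldsymbol X_n)\asymp\mathrm{MISE}^h_Q(q\mid\boldsymbol X_n^h)\asymp\frac1{nh^d}.$$

*(ii) For every $f$ there are $h_n\to0$ with*

$$\mathrm{MISE}^{h_n}_Q(q\mid\boldsymbol X_n^{h_n})=o\big(n^{-\frac{2(Q+1)}{2(Q+1)+d}}\big).$$

*(iii) For every $f$ if $d\ge2$, and for every $f$ as in (i) if $d=1$,*

$$\inf_{\boldsymbol X_n\in\mathcal X^n}\mathrm{MISE}_Q(q\mid\boldsymbol X_n)\asymp\frac1n\qquad(n\to\infty).$$

*Proof.* Consider any training set, and let $n(x)$ be the number of its inputs in $B(x,h)$. The smoothing weights sum to one, so the variance is at least $v_0/n(x)$ for $\sigma\le h$. Since $\int n(x)q(x)\,dx\le Cnh^d$, Jensen's inequality gives the lower bound in (i). Without a restriction on $\sigma$ the variance is at least $v_0/n$, which is the lower bound in (iii).

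Now use $\boldsymbol X_n^h$, and let $\varpi$ be the modulus of continuity of $D^{Q+1}f$. At almost every $x$ with $\eta\|D^{Q+1}f(x)\|>\varpi(h)$, Proposition 5 supplies an unbiased window. At the remaining points, Taylor's formula and (3) bound the bias of a regular window by $Ch^{Q+1}\varpi(h)$.

In case (i) no such points remain once $h$ is small, so (5) proves the claim. For (ii), take $h_n=t_nn^{-1/(2(Q+1)+d)}$ with $t_n\to\infty$ slowly enough. Keeping $h$ fixed in (i) proves (iii) for $d=1$.

It remains to prove (iii) for $d\ge2$. If $f\in\mathcal P_Q$, replicate any unisolvent set. Otherwise there are a small interior cube $\mathcal X'$ and orthonormal $e_1,e_2$ such that $\partial_{e_1}^{Q+1}f$ and $\partial_{e_2}^{Q+1}f$ do not vanish near $\mathcal X'$. By Proposition 5, a sufficiently fine pattern on $\mathcal X'$ makes all its atoms good for both $\mathcal G_{\{f\}}$ and $\mathcal G_{\{-f\}}$.

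Apply Step 2 of the previous proof on $\mathcal X$ to $\mathcal G_{\{f\}}$. Here every site is its own class and all bandwidths are allowed, so the condition $\|x-z\|<1/2$ is dropped. Choose $\rho$ so small that the balls around the atoms are good for both targets. The new atoms are then good for $\mathcal G_{\{-f\}}$, and we can apply Step 2 again to that target.

We obtain one fixed design for which the bias takes both signs at every $x\in\mathcal X$. For large $n$ this survives rounding its proportions to $n$ labels. Every $x$ then has an unbiased window, whose variance is $O(1/n)$ by (3). ∎

**Remark 7.** For $d\ge2$, the training set in (iii) can be confined to an arbitrarily small ball around any point where $D^{Q+1}f\ne0$. The oracle bandwidth supplies all information about $f$ outside this ball. The unrestricted minimum of (1) should therefore not be read as an attainable statistical error.

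## 3. Practical Considerations

How much of the gain remains without an oracle? We call a bandwidth function $\Sigma(x)$ *label-blind* if it depends only on $x$ and the training inputs. LPS is then a linear estimator that uses no knowledge of $f$.

### 3.1. Gaining One Order

**Theorem 8.** *Assume one of the following:*

*(i) $d=1$ and $Q$ is any odd order;*

*(ii) $d\ge2$, $Q=1$, and $q$ has compact support in the interior of $\mathcal X$.*

*For all large $n$ there are a grid training set and a label-blind bandwidth function such that, for every $f\in\mathcal C^{Q+2}(\mathcal X)$,*

$$\int\mathrm{MSE}_Q(x,\Sigma(x)\mid\boldsymbol X_n)\,q(x)\,dx\le C\big(1+\|D^{Q+2}f\|_\infty^2\big)\,n^{-\frac{2(Q+2)}{2(Q+2)+d}},$$

*where $C$ does not depend on $f$. The bandwidths tend to zero uniformly. Their condition numbers and the ratios of the replication numbers are bounded independently of $n$.*

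*Proof.* Put $h=n^{-1/(2(Q+2)+d)}$. In case (i), use $\boldsymbol X_n^h$ and apply Proposition 5 to $g(y)=y^{Q+1}$. In case (ii), replicate the pattern of Proposition A2 in the same way on a grid of spacing $1/\lceil1/h\rceil$.

In both cases almost every test point has a window of radius $O(h)$ in which the predictor reproduces $\mathcal P_{Q+1}$. The admissible pairs $(x,\Sigma)$ form a $\sigma$-compact set, so $\Sigma(x)$ can be chosen measurably. By Taylor's formula and (3), the bias is at most $Ch^{Q+2}\|D^{Q+2}f\|_\infty$. The variance is bounded as in (5). ∎

Under Gaussian noise this is the minimax rate on a ball of $\mathcal C^{Q+2}$, even among sequential sampling schemes (Stone, 1982; Castro et al., 2005).

### 3.2. The Limit of the Gain

A second order is obstructed by a positivity identity. With $\ell$ as in Lemma 1, the polynomial $\|\cdot-x\|^2\ell$ has degree at most $Q+2$, and

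$$b\big(\nu,x;\|\cdot-x\|^2\ell\big)=\sum_y\nu(y)\,\ell(y)^2\,\|y-x\|^2 . \tag{6}$$

**Theorem 9.** *Fix a training set and a label-blind bandwidth function. Let $\mathcal R$ be the largest $q$-integrated MSE over the monomials $f$ of degree at most $Q+2$. Then*

$$\mathcal R\ge c\,n^{-\frac{2(Q+2)}{2(Q+2)+d}}$$

*in each of the following cases:*

*(i) $d=1$, with no restriction on the training set or the bandwidths;*

*(ii) $d$ is arbitrary, the training set replicates each point of $\gamma\mathbb Z^d\cap\mathcal X$ between $r$ and $Tr$ times, where $1/\gamma\in\mathbb N$, and the bandwidths have condition number at most $\mathcal M$. Here $c$ may depend on $T$ and $\mathcal M$, but not on $\gamma$ or $r$.*

*Proof.* Let $V(x)$ be the variance. Let $\beta(x)$ be the largest absolute bias at $x$ over polynomials of degree at most $Q+2$ whose coefficients in powers of $y-x$ are bounded by one. Then $\int(\beta^2+V)q\le C\mathcal R$.

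(i) By Markov's inequality, $\beta\le C\sqrt{\mathcal R}$ on a set $E$ of $q$-mass at least $1/2$. Put $s=C_0\mathcal R^{1/(2(Q+2))}$ with $C_0$ large. We may assume $s\le1$.

Fix $x\in E$ and write $t=y-x$. Let $G_0(t)=\prod(1-t/t_j)$, where $t_j$ runs with multiplicity over the real roots of $\ell$ with $|t_j|>s$. The quotient $\ell/G_0$ has constant sign on each of the half-lines $t>s$ and $t<-s$. One of the four polynomials

$$1,\qquad1+t/s,\qquad1-t/s,\qquad1-t^2/s^2$$

has the opposite sign on both half-lines. Let $G$ be its product with $G_0$.

Then $wG\le0$ for $|t|>s$. Moreover $G(0)=1$, $\deg G\le Q+2$, and all roots of $G$ have modulus at least $s$. Hence $|G|\le2^{Q+2}$ on $[-s,s]$, and all coefficients of $G$ are bounded by $(2/s)^{Q+2}$. Consequently

$$2^{Q+2}\sum_{|t|\le s}|w|\ \ge\ \sum wG\ \ge\ 1-(2/s)^{Q+2}\beta(x)\ \ge\ \tfrac12 .$$

By the Cauchy–Schwarz inequality, $V(x)\ge c/n(x)$, where $n(x)$ now counts the inputs within distance $s$. Since $\int n(x)q\le Cns$, integrating over $E$ gives $\mathcal R\ge c/(ns)$. This is the claim.

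(ii) Put $s=\min(\|\Sigma(x)\|,1)$. A regular window has $s\ge\gamma/2$ and contains at most $Cns^d$ labels, so $V(x)\ge c/(ns^d)$. It suffices to show that $\beta(x)\ge cs^{Q+2}$ on a set of $q$-mass at least $1/2$.

Suppose first that $s\ge C_0\gamma$, with $C_0$ large. Use the coordinates $u=(y-x)/s$, normalize the weigh design $\nu$ to mass one, and let $\|\ell\|$ be the coefficient norm. The design dominates a fixed multiple of the uniform distribution on a fine grid in a cube of fixed size. Therefore $\sum\nu\ell^2\|u\|^2\ge c\|\ell\|^2$. Also $\|\ell\|\ge c$, because $\sum\nu\ell=1$. Applying (6) to $s^{Q+2}\|u\|^2\ell/\|\ell\|$ gives the bound.

Now suppose $s<C_0\gamma$, and measure lengths in grid units. Let $\beta_0(x)$ be the infimum of $\beta(x)$ over all regular designs on the lattice points within distance $\sqrt d\,C_0$ of $x$. This function is periodic. We show that it is positive almost everywhere.

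Assume $\beta_0(x)=0$ at a point $x$ off the lattice. By (3), we can pass to a limit of the weights and of the normalized polynomials $\ell$. The limit weights $w$ reproduce $\mathcal P_{Q+2}$, and the limit $\ell\ne0$ satisfies $w\ell\ge0$. Then $\sum w\ell\|y-x\|^2=0$, so $\ell$ vanishes on the support of $w$.

For each finite lattice set on which a nonzero element of $\mathcal P_Q$ vanishes, fix one such element. Since $w$ reproduces $\mathcal P_Q$, the element fixed for its support vanishes at $x$. This confines $x$ to countably many null sets.

As $q$ is bounded, $\beta_0\ge c$ on a set of $q$-mass at least $1/2$, uniformly in $\gamma$. In the original units this gives $\beta\ge c\gamma^{Q+2}\ge c(s/C_0)^{Q+2}$. ∎

## 4. Discussion and Related Work

### 4.1. The Role of the Optimal Density

Panknin et al. (2021) minimize the leading error term for a fixed smooth density and vanishing bandwidths. Theorem 6 leaves that calculation intact, but shows that it does not solve the minimization over training sets.

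Requiring the bandwidths to vanish does not close the gap, since $h$ in Theorem 6(i) may tend to zero arbitrarily slowly. Removing the oracle does not close it either, by Theorem 8. The reduction to densities needs the additional assumption that the training set is nearly homogeneous within each window.

### 4.2. Related Work

Optimal design densities were studied by Müller (1984) for kernel regression and by Cheng et al. (1998) for local linear smoothing. They improve the constant at the usual rate. Using design moments to reduce the bias of a polynomial fit goes back to Box and Draper (1959), and Fedorov et al. (1999) develop design criteria for locally weighted regression. We know of no earlier result in which the design raises the order of LPS throughout the input space.

The closest precursor of Theorem 8 is the skewing method of Choi and Hall (1998). They gain accuracy by evaluating a fitted line away from the center of its kernel, and (2) is an instance of this principle. We keep the kernel centered and obtain the asymmetry from one training set shared by all test points.

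Bandwidths that remove the bias exactly are known in density estimation, at points where the shape of the density permits it (Hazelton, 1998; Sain and Scott, 2002). Cancellation at saddle points appears in Terrell and Scott (1992) and is developed for regression by Panknin et al. (2021). Our patterns also provide cancellation at definite points, and in Theorem 8 they do so without knowledge of the Hessian.

## 5. Conclusion and Outlook

The arrangement of labels inside a smoothing window affects the rate of LPS. Under locally optimal bandwidths it can remove the bias altogether. Under label-blind bandwidths it is worth exactly one order in dimension one. The same holds for local linear smoothing at interior test points in every dimension, within the class of Theorem 9(ii).

Our patterns are existence constructions with very large constants, and we claim no benefit at practical sample sizes. We have not treated kernels of unbounded support. Three questions remain open:

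- Does Theorem 6(iii) hold for every $f$ when $d=1$?
- For $d\ge2$, does Theorem 8 extend to $Q\ge3$ or to isotropic bandwidths?
- For $d\ge2$, does Theorem 9 hold for arbitrary training sets?

## References

Ben-Tal, A., Teboulle, M., 1990. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 165–170.

Box, G.E.P., Draper, N.R., 1959. A basis for the selection of a response surface design. *J. Amer. Statist. Assoc.* 54, 622–654.

Castro, R., Willett, R., Nowak, R., 2005. Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* 18.

Cheng, M.-Y., Hall, P., Titterington, D.M., 1998. Optimal design for curve estimation by local linear smoothing. *Bernoulli* 4, 3–14.

Choi, E., Hall, P., 1998. On bias reduction in local linear smoothing. *Biometrika* 85, 333–345.

Fedorov, V.V., Montepiedra, G., Nachtsheim, C.J., 1999. Design of experiments for locally weighted regression. *J. Statist. Plann. Inference* 81, 363–382.

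Hazelton, M.L., 1998. Bias annihilating bandwidths for kernel density estimation at a point. *Statist. Probab. Lett.* 38, 305–309.

Müller, H.-G., 1984. Optimal designs for nonparametric kernel regression. *Statist. Probab. Lett.* 2, 285–290.

Panknin, D., Müller, K.-R., Nakajima, S., 2021. Optimal sampling density for nonparametric regression. arXiv:2105.11990.

Sain, S.R., Scott, D.W., 2002. Zero-bias locally adaptive density estimators. *Scand. J. Statist.* 29, 441–460.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Terrell, G.R., Scott, D.W., 1992. Variable kernel density estimation. *Ann. Statist.* 20, 1236–1265.

## Appendix A. The Construction in the Non-isotropic Case

Let $d\ge2$ and $Q=1$, and write $H=\Sigma^{-2}$. For a finite measure $\mu$, let $\mathcal B(\mu,H)$ be the bias at the origin under the weights $k(\sqrt{y^\top Hy})$, viewed as a linear functional on quadratic forms. Both $H$ and $\mathcal B$ have $D=d(d+1)/2$ components.

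We first construct a stable zero of $\mathcal B$. We then find a pattern in which every test point sees this configuration after a shear.

**Lemma A1.** *There are a design $\mu_0$ and a positive definite $H_0$ with regular window such that $\mathcal B(\mu_0,H_0)=0$ and $\partial_H\mathcal B(\mu_0,H_0)$ is invertible.*

*Proof.* Choose $u_1,\dots,u_D$ in the hyperplane $y_1=1$ that are unisolvent for quadratic polynomials on it. The map $P\mapsto\mathbf p=(P(u_j))_j$ identifies quadratic forms with $\mathbb R^D$.

Let $\nu$ assign the masses $1,15,5$ to $\tau u_j$, for $\tau=-1,1,2$ respectively. In Lemma 1(a) we then have $\ell(y)=(3-2y_1)/(15D)$. The weights are $w_\tau/D$, with $(w_{-1},w_1,w_2)=(\frac13,1,-\frac13)$. By (2), they reproduce quadratics.

Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the value vectors of linear forms. Its range contains the constant vectors. The first three moments of the masses in $\tau$ are $24,36,54$, so the normal equations give

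$$(P-\Pi_\nu P)(\tau u_j)=\tau^2\mathbf p_j-\tfrac32\tau(\Pi\mathbf p)_j .$$

Differentiating the normal equations shows that a relative change $\xi(y)$ of the masses changes the bias, to first order, by $\sum_yw(y)\,\xi(y)\,(P-\Pi_\nu P)(y)$.

Put $\chi(\rho)=\rho k'(\rho)/k(\rho)$. The ratio $k(2\rho)/k(\rho)$ passes from $1$ to $0$ on $(0,1/2)$, so $\chi(\rho)\ne\chi(2\rho)$ for some $\rho$ in this interval. Set $H_0=\rho^2e_1e_1^\top+\varepsilon I$, and define $\mu_0$ by dividing $\nu$ by the kernel weights at $H_0$. Then $\mathcal B(\mu_0,H_0)=0$.

For $\varepsilon=0$, a variation $\dot H$ induces

$$\xi(\tau u_j)=\frac{\chi(|\tau|\rho)\,\mathbf h_j}{2\rho^2},\qquad \mathbf h_j=u_j^\top\dot Hu_j .$$

The derivative of the bias is therefore

$$\frac{\chi(\rho)-\chi(2\rho)}{2\rho^2D}\;\mathbf h^\top\big(\tfrac43I-\Pi\big)\,\mathbf p .$$

This bilinear form is nondegenerate, and it remains so for small $\varepsilon>0$. ∎

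**Proposition A2.** *There are an integer $T$, a number $\eta>0$, a periodic pattern $\omega:\mathbb Z^d\to\{1,T\}$ and a compact set of positive definite matrices with the following property. For all masses on $\mathbb Z^d$ between $\omega$ and $(1+\eta)\omega$, and for every $x\in\mathbb R^d$, some bandwidth in this set makes local linear smoothing reproduce quadratics at $x$.*

*Proof.* Take a small closed ball $\mathcal H$ around $H_0$, and choose $R$ such that all its windows lie in $B(0,R)$. If a measure $\mu$ on the closure of this ball is weakly close to $\mu_0$, the map

$$H\mapsto H-[\partial_H\mathcal B(\mu_0,H_0)]^{-1}\mathcal B(\mu,H)$$

sends $\mathcal H$ into itself. Brouwer's theorem then gives a zero of $\mathcal B(\mu,\cdot)$. Call every positive multiple of such a measure *suitable*.

Let $G$ be a union of small balls around the atoms of $\mu_0$, with volumes proportional to their masses. For large $T$, the measure with density $T$ on $G$ and density $1$ elsewhere is suitable. For small $s>0$, put $L=\lceil R/s\rceil+1$. On the box $\{\zeta\in\mathbb Z^d:\|\zeta\|_\infty\le L\}$, define a template by $\omega_0(\zeta)=T$ if $s\zeta\in G$, and $\omega_0(\zeta)=1$ otherwise.

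By convergence of Riemann sums, placing these masses at the points $s(\zeta-\theta)$ gives a suitable measure for every $\theta\in[0,1)^d$, once $s$ is small. This remains true if the masses in the two layers $\zeta_2\in\{0,1\}$ are replaced by arbitrary values in $\{1,T\}$, since their relative contribution is $O(s)$. It also remains true if all masses change by a factor of at most $1+\eta$, for small $\eta$.

Now consider the lattice-preserving shears

$$A_jz=z+j(2L+3)\,z_2e_1,\qquad j=1,\dots,J.$$

Say that $j$ *matches at $x$* if $\omega(z)=\omega_0(\zeta)$ whenever $\zeta=A_jz-\lfloor A_jx\rfloor$ lies in the box and $\zeta_2\notin\{0,1\}$. In that case the design is suitable in the coordinates $sA_j(z-x)$. Hence $\Sigma^{-2}=s^2A_j^\top HA_j$ has the required property for some $H\in\mathcal H$.

The lattice points tested by different shears are disjoint. Indeed, each tested point satisfies $|z_2-x_2|\ge1$ and $|(A_j(z-x))_1|\le L+1$, whereas changing $j$ changes that coordinate by at least $2L+3$. All tested points lie within distance $CJ$ of $x$.

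Choose a period $M\asymp J$ exceeding twice this distance. Draw the values of $\omega$ on one period independently and uniformly from $\{1,T\}$. For fixed $x$, the $J$ matching events are then independent. Each has probability at least $p=2^{-(2L+1)^d}$, which does not depend on $J$.

These events depend on $x$ only through $(\lfloor A_jx\rfloor)_{j\le J}$. On $[0,M)^d$ this tuple is constant on the faces of an arrangement of $O(J^3)$ hyperplanes, so it takes $O(J^{3d})$ values. The probability that some $x$ has no match is thus at most $CJ^{3d}(1-p)^J$. This is less than one for large $J$, so a pattern with a match at every $x$ exists. ∎
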